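\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\vspace{2mm}\noindent\textit{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
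\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}

\title{Positive Measurements Have Small Feasible Sets\\
for Every Rank and Every Sensing Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive semidefinite (PSD) constraint can replace regularization in matrix sensing when the target has low rank and the sensing ensemble is well spread. We determine what the constraint achieves with neither assumption. For every $n\times n$ PSD target and every distribution of PSD sensing matrices, all PSD matrices that fit $m$ measurements predict a new one with expected relative error $O(\min\{1,\sqrt{n/m},n^{3/2}/m\})$. No estimator has a better worst-case error, for any $m$ and $n\geq2$, beyond an absolute constant. The upper bound follows from a theorem about arbitrary convex cones: if a cone has a self-concordant barrier with parameter $\nu$, then empirical and expected relative errors differ by $O(\sqrt{\nu/m})$ uniformly over the whole cone. This bound involves no logarithm, norm, moment or ambient dimension. Thus the parameter that controls the cost of finding a feasible point by an interior-point method also controls how well every feasible point generalizes.
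\end{abstract}

\section{Introduction}

We consider the problem of learning an $n\times n$ PSD matrix $\bX_0$ from measurements $b_i=\tr(\bA_i\bX_0)$, $i=1,\ldots,m$, where the sensing matrices $\bA_i$ are themselves PSD. The rank-one case $\bA_i=\bz_i\bz_i^\top$ includes phase retrieval, covariance sketching and the training of quadratic neural networks. Writing $\cZ$ for the sensing map, a typical estimator solves
\begin{equation}\label{eq:program}
\text{minimize } f(\bX)\quad\text{subject to}\quad \bX\succeq0,\quad \cZ(\bX)=\bb,
\end{equation}
where the regularizer $f$ is either chosen explicitly or induced by an algorithm.

\citet{RSK} ask how much of the success of \eqref{eq:program} is due to the constraint alone. They show, as did \citet{KKRT}, that the feasible set is small when $\bX_0$ is close to rank $r$, the $\bz_i$ are uniform on a sphere, and $m\geq Cnr$. In that setting $f$ is irrelevant.

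In a learning problem, however, neither hypothesis is under our control. The inputs may be clustered, heavy-tailed or confined near subspaces, and the target may have a flat spectrum. The general guarantee that remains comes from counting parameters and needs $m\gtrsim n^2$. We show that positivity alone reduces this to $m\gtrsim n$, provided the feasible set is measured by the relative error of its predictions.

\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, is a uniform law of large numbers over an entire convex cone, valid for every distribution of measurements that are nonnegative on the cone. The parameter $\nu$ of a self-concordant barrier takes the place that the VC dimension has in classification. For PSD matrices $\nu=n$, although the dimension is $n(n+1)/2$.

We use this to find the worst-case learning curve of PSD sensing up to absolute constants (Corollary~\ref{cor:curve} and Theorem~\ref{thm:lower}). Every feasible point attains the minimax rate, so in the worst case no choice of $f$ improves on an arbitrary feasible point by more than a constant factor. For rank-one measurements we also prove a version that holds simultaneously for all targets (Theorem~\ref{thm:pairs}). It yields the known $O(nr)$ uniqueness theorem in a few lines.

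\subsection{Notation}

Matrices are bold uppercase and vectors bold lowercase. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The vector $\bg$ is standard Gaussian, and $\be_j$ is a coordinate vector. The letters $C,c$ denote positive absolute constants that may change from line to line. A \emph{proper cone} $K\subset\R^D$ is a closed convex cone that has nonempty interior and contains no line. Its dual is $K^*=\{\ba:\ip{\ba}{\bx}\geq0\text{ for all }\bx\in K\}$.

We use symmetrization, the contraction principle, the bounded differences inequality and the VC bound on Rademacher averages in their standard forms \citep{Ver}.

\subsection{Related Work}

\parheading{Problem-Statement Regularization.}
That positivity can force uniqueness was shown for sparse vectors by \citet{BEZ}, for phase retrieval by \citet{DH} and \citet{CL}, and for low-rank matrices by \citet{KKRT}, \citet{GKK} and \citet{RSK}. \citet{SLH} bound the prediction error of PSD least squares, and \citet{GKZ} study a related effect in networks with nonnegative output weights. Recent work treats heavy-tailed ensembles \citep{HL} and obtains sharp Gaussian stability constants \citep{SX}. All of these results place conditions on the design.

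\parheading{Distribution-Free Bounds.}
Bounds for arbitrary distributions are known for additive error over norm balls. Examples are max-norm matrix completion \citep{SS} and the learning of quantum states \citep{Aar} and measurements \citep{CHY}. These bounds scale with the norms of the hypothesis and the data, which are unrestricted here. Closest to our PSD results is the work of \citet{AAEFY} on contrastive learning with a multiplicative margin, which combines random projection with the counting of sign patterns. That method can be adapted to PSD interpolation at the cost of logarithmic factors. It relies on rank reduction, which is unavailable in a general cone.

\parheading{Self-Concordant Barriers.}
Barriers were developed for interior-point methods by \citet{NN}. \citet{AHR} use them to bound regret for bounded linear losses on compact sets, and strong convexity is a standard route to Rademacher bounds for bounded linear classes \citep{KST}. Barrier parameters also control the sparsification of sums in a cone \citep{Sau,Fri}. Our difficulty is that the cone is unbounded and the loss is not convex: a hypothesis can be arbitrarily large on a set of measurements that depends on the hypothesis. We know of no earlier generalization bound over a whole cone in terms of its barrier parameter.

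\section{Conic Sensing}

Let $K\subset\R^D$ be a proper cone. Given sensing vectors $\ba_1,\ldots,\ba_m\in K^*$, define $\cZ:\R^D\to\R^m$ by $\cZ_i(\bx)=\ip{\ba_i}{\bx}$. Matrix sensing is the case in which $K=K^*$ is the PSD cone.

\begin{defn}
A \emph{$\nu$-barrier} for $K$ is a convex $C^3$ function $F:\inte K\to\R$ that tends to $+\infty$ at the boundary and satisfies, for all $\lambda>0$ and $\bh$,
\[
F(\lambda\bx)=F(\bx)-\nu\log\lambda,\qquad
|F'''(\bx)[\bh,\bh,\bh]|\leq2\,F''(\bx)[\bh,\bh]^{3/2}.
\]
\end{defn}

For real symmetric or complex Hermitian PSD matrices of size $n$, the function $-\log\det$ is an $n$-barrier. We use the following facts from \citet[Sections~2.3--2.4]{NN}. One always has $\nu\geq1$. For $\bx\in\inte K$,
\begin{equation}\label{eq:euler}
-\nabla F(\bx)\in\inte K^*,\qquad \ip{-\nabla F(\bx)}{\bx}=\nu.
\end{equation}
Finally, $F_*(\bs)=\sup_{\bx\in\inte K}\{-\ip{\bs}{\bx}-F(\bx)\}$ is a $\nu$-barrier for $K^*$.

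We compare nonnegative numbers by their \emph{relative distance}
\[
d(s,t)=\frac{|s-t|}{s+t},\qquad d(0,0)=0.
\]
This is a metric, equal to $\tanh(\frac12|\log(s/t)|)$ for $s,t>0$. Let $(\ba_i,b_i)_{i=1}^m$ be independent copies of a random pair $(\ba,b)\in K^*\times[0,\infty)$. The expected and empirical relative errors of $\bx\in K$ are
\[
L(\bx)=\E\,d(\ip{\ba}{\bx},b),\qquad
\widehat L(\bx)=\frac1m\sum_{i=1}^m d(\cZ_i(\bx),b_i).
\]

\subsection{Two Cautionary Examples}

The usual measures of size admit no distribution-free bound. First, take $\bz=(1,\bw)$ with $\|\bw\|=1$. The rank-one matrix $1\oplus\mathbf0$ and the matrix $0\oplus\bI$ give the same value for every such $\bz$. Hence the Frobenius diameter of the feasible set never shrinks.

Second, let $\bz=\be_1$ with probability $1/(2m)$ and $\bz=\be_2$ otherwise. With probability at least $1/2$, the vector $\be_1$ is never sampled. The entry $X_{11}$ is then unbounded on the feasible set, and so is the mean absolute prediction error.

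The first example leads us to look at predictions, and the second to use a bounded loss. The distance $d$ is bounded without reference to a scale, so it asks for the same accuracy on small and large measurements.

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $K$ be a proper cone with a $\nu$-barrier, and let $(\ba,b)$ have any distribution on $K^*\times[0,\infty)$. Then
\begin{equation}\label{eq:main}
\E\sup_{\bx\in K}|L(\bx)-\widehat L(\bx)|\leq C\sqrt{\frac{\nu}{m}}.
\end{equation}
For every $u>0$, the supremum is at most $C\sqrt{(\nu+u)/m}$ with probability at least $1-e^{-u}$.
\end{theorem}

We prove this in Section~\ref{sec:proof}. No model relating $b$ to $\ba$ is assumed. When the measurements come from a target in $K$, we obtain a bound on the whole feasible set.

\begin{coro}\label{cor:curve}
In the setting of Theorem~\ref{thm:main}, suppose that $b=\ip{\ba}{\bx_0}$ for some $\bx_0\in K$, and let $\cF=\{\bx\in K:\cZ(\bx)=\bb\}$. Then
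\[
\E\sup_{\bx\in\cF}L(\bx)\leq C\min\Big\{1,\ \sqrt{\frac{\nu}{m}},\ \frac{\sqrt{\nu D}}{m}\Big\}.
\]
For the PSD cone the bound is $C\rho(n,m)$, where $\rho(n,m)=\min\{1,\sqrt{n/m},n^{3/2}/m\}$.
\end{coro}

The third term is derived in Appendix~\ref{app:curve}. For PSD matrices all three regimes are sharp, already for rank-one measurements.

\begin{theorem}\label{thm:lower}
Let $m\geq1$ and consider measurements $b_i=\bz_i^\top\bX_0\bz_i$.
\begin{enumerate}
\item[(a)] For $n\geq2$ there is a distribution of $\bz\in\R^n$ with the following property. For every procedure, possibly randomized, that maps $(\bz_i,b_i)_{i=1}^m$ to a function $\widehat b:\R^n\to[0,\infty)$, some $\bX_0\succeq0$ has
\[
\E\,d(\widehat b(\bz),\bz^\top\bX_0\bz)\geq c\rho(n,m).
\]
\item[(b)] For $n\geq3$ there are a distribution of $\bz$ and a rank-one $\bX_0\succeq0$ such that $\E\sup_{\bX\in\cF}L(\bX)\geq c\rho(n,m)$.
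\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:lower}. By part (a), every rule that returns a feasible point is minimax optimal up to a constant. By part (b), low rank does not shrink the worst-case feasible set unless something is also assumed about the distribution.

Our last result lets the target depend on the sample. For $q\in\{1,2\}$, let $\cN_q$ be the class of all finite sums $\bz\mapsto\sum_j|\ip{\bu_j}{\bz}|^q$ on $\R^n$. Thus $\cN_2$ is the class of PSD quadratic forms.

\begin{theorem}\label{thm:pairs}
Let $\bz,\bz_1,\ldots,\bz_m$ be i.i.d.\ with any distribution on $\R^n$, and let $q\in\{1,2\}$. With probability at least $1-e^{-u}$, all $\phi,\psi\in\cN_q$ satisfy
\[
\Big|\E\,d(\phi(\bz),\psi(\bz))-\frac1m\sum_{i=1}^m d(\phi(\bz_i),\psi(\bz_i))\Big|\leq C\sqrt{\frac{n+u}{m}}.
\]
\end{theorem}

For $q=2$ this is an approximate isometry property for the whole PSD cone, with no rank restriction. It has a short separate proof, given in Appendix~\ref{app:pairs}.

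\begin{remark}
Noise is handled by the triangle inequality. Suppose that the $b_i$ are replaced by arbitrary numbers $\widetilde b_i\geq0$, chosen after seeing the sample. On the event of Theorem~\ref{thm:main}, every $\bx\in K$ satisfies
\[
L(\bx)\leq\frac1m\sum_i d(\cZ_i(\bx),\widetilde b_i)+\frac1m\sum_i d(\widetilde b_i,b_i)+C\sqrt{\frac{\nu+u}{m}}.
\]
A fraction $\epsilon$ of outliers of any size contributes at most $\epsilon$ to the middle term.
\end{remark}

\section{Applications}

We give four consequences before turning to the proof.

\subsection{Wide Quadratic Networks Generalize on Every Input Distribution}

A quadratic network with weights $\bU\in\R^{n\times p}$ computes $\bz^\top\bU\bU^\top\bz$. Guarantees for overparameterized training, such as those of \citet{LMZ} and \citet{RSK}, use a low-rank teacher and Gaussian or spherical inputs.

By Theorem~\ref{thm:main}, $m\geq Cn/\epsilon^2$ samples make the training and test relative errors of \emph{all} such networks agree to within $\epsilon$, with probability at least $1-e^{-n}$. The width, weights, training algorithm and data distribution are arbitrary. By Theorem~\ref{thm:pairs}, the same sample size suffices in the teacher--student setting for the activation $|\cdot|$ with nonnegative output weights. For $n\geq2$ those networks span an infinite-dimensional space.

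\subsection{Low-Rank Uniqueness Is a Special Case}

We rederive the $O(nr)$ uniqueness theorem of \citet{KKRT} and \citet{RSK}. Let $\bz$ be standard Gaussian, let $\bX_0\succeq0$ have rank at most $r$, and suppose that $\bX\neq\bX_0$ is feasible. Split $\bH=\bX-\bX_0$ into its positive and negative parts, $\bH=\bH_+-\bH_-$. Then $\bH_-$ has rank at most $r$, so $\|\bH\|_*\leq|\tr\,\bH|+2\sqrt r\|\bH\|_F$.

Since $\cZ(\bH_+)=\cZ(\bH_-)$, Theorem~\ref{thm:pairs} with $u=n$ gives the first inequality in
\[
C\sqrt{\frac nm}\geq\E\frac{|\bz^\top\bH\bz|}{\bz^\top(\bH_++\bH_-)\bz}
\geq\frac{(\E|\bz^\top\bH\bz|^{1/2})^2}{\|\bH\|_*}
\geq c\,\frac{|\tr\,\bH|+\|\bH\|_F}{\|\bH\|_*}\geq\frac{c}{2\sqrt r}.
\]
The second is Cauchy--Schwarz, and the third is the equivalence of moments for Gaussian polynomials of degree two. The chain is contradictory once $m$ is a large multiple of $nr$. Uniqueness therefore sets in when the distribution-free error $\sqrt{n/m}$ falls below the population separation $1/\sqrt r$.

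\subsection{Quantum Probabilities Can Be Predicted to Relative Accuracy}

Let $\bX_0$ be an $n$-dimensional density matrix, and draw effects $0\preceq\bA\preceq\bI$ from any distribution. \citet{Aar} shows that $O(\log n)$ training effects suffice to predict $\tr(\bA\bX_0)$ to a fixed additive accuracy. This is uninformative when the probabilities are of order $1/n$, as is typical for rank-one effects.

By Corollary~\ref{cor:curve}, every state that fits the probabilities of $O(n/\epsilon^2)$ training effects has expected relative error at most $\epsilon$, however small those probabilities are. The state and the effects may have any rank. The count is of measurement settings, not copies of the state.

\subsection{Other Cones Need Far Fewer Samples than Parameters}

Sums of squares of degree $2k$ in $p$ variables are PSD quadratic forms in $\binom{p+k}{k}$ monomials. For fixed $k$, every such interpolant generalizes from $O(p^k/\epsilon^2)$ samples, although it has order $p^{2k}$ coefficients.

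A product of $k$ second-order cones has a $2k$-barrier whatever their dimensions. A proper hyperbolicity cone of a polynomial of degree $k$ has a $k$-barrier \citep{Gul}. In both cases $O(k/\epsilon^2)$ samples suffice.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The theorem reduces to the following bound on the Gaussian width of a truncated image of the cone.

\begin{prop}\label{prop:width}
For all $\ba_1,\ldots,\ba_m\in K^*$,
\[
\E\sup_{\bx\in K}\sum_{i=1}^m g_i\min\{\cZ_i(\bx),1\}\leq C\sqrt{\nu m}.
\]
\end{prop}

We view the maximizer as a random point of $K$. We first use the barrier to show that a certain dual body has large Gaussian measure. From this we deduce the desired bound whenever the measurements of the maximizer have bounded \emph{means}. We then reveal a little information about the maximizer at a time, until each relevant measurement has a bounded conditional mean.

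\subsection{A Dual Body of Large Gaussian Measure}

\begin{lemma}\label{lem:measure}
Let $\bar\bx\in\inte K$, $\bs=-\nabla F(\bar\bx)$ and $\eta>0$. The closed convex set
\[
\cC=\{\bh\in\R^m:\eta\ip{\bh}{\cZ(\bx)}\leq\ip{\bs}{\bx}\text{ for all }\bx\in K\}
\]
satisfies $\Pr(\bg\in\cC)\geq\exp(-2\eta^2\|\cZ(\bar\bx)\|^2)$.
\end{lemma}

\begin{proof}
Define $\Phi=e^{-F_*}$ on $\inte K^*$ and $\Phi=0$ elsewhere. This function is continuous on $\R^D$. We claim that it is convex along every line with direction $\ba\in K^*\setminus\{\mathbf0\}$.

Such a line either misses $\inte K^*$, in which case the claim is trivial, or meets it in a half-line. On that half-line, $\varphi(t)=F_*(\bs'+t\ba)$ is nonincreasing by the definition of $F_*$. Self-concordance gives $|((\varphi'')^{-1/2})'|\leq1$ wherever $\varphi''>0$. Hence, if $\varphi''(t)>0$,
\[
-\varphi'(t)\geq\int_0^\infty\varphi''(t+v)\,dv
\geq\int_0^\infty\frac{dv}{(\varphi''(t)^{-1/2}+v)^2}=\sqrt{\varphi''(t)}.
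\]
Thus $(e^{-\varphi})''=e^{-\varphi}((\varphi')^2-\varphi'')\geq0$. As $e^{-\varphi}$ is also nondecreasing, its continuous extension by zero is convex. This proves the claim.

Put $\by=\eta\sum_i g_i\ba_i$. Jensen's inequality, applied to one $g_i$ at a time, gives $\E\,\Phi(\bs-\by)\geq\Phi(\bs)$. The supremum defining $F_*(\bs)$ is attained at $\bar\bx$, so $\Phi(\bs-\by)\leq\Phi(\bs)e^{-\ip{\by}{\bar\bx}}$. Also, $\Phi(\bs-\by)=0$ unless $\bg\in\cC$. By Cauchy--Schwarz,
\[
1\leq\E\big[\mathbf1_{\{\bg\in\cC\}}e^{-\eta\ip{\bg}{\cZ(\bar\bx)}}\big]
\leq\Pr(\bg\in\cC)^{1/2}\,e^{\eta^2\|\cZ(\bar\bx)\|^2}.\qedhere
\]
\end{proof}

\subsection{Measurements with Bounded Means}

Define $T:K\to[-1,0]^m$ by $T_i(\bx)=\min\{\cZ_i(\bx),1\}-1$. The shift does not affect Proposition~\ref{prop:width}, and it makes $T_i(\bx)=0$ whenever $\cZ_i(\bx)\geq1$.

We use the functional Santal\'o inequality \citep{AKM,Leh}. Let $\Lambda:\R^m\to(-\infty,\infty]$ be convex, with $0<\int e^{-\Lambda}<\infty$ and $\int\bh\,e^{-\Lambda(\bh)}d\bh=\mathbf0$. Then its Legendre transform $\Lambda^*$ satisfies
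\begin{equation}\label{eq:santalo}
\int e^{-\Lambda}\int e^{-\Lambda^*}\leq(2\pi)^m.
\end{equation}

\begin{lemma}\label{lem:means}
Let $\widetilde\bg\in\R^m$ and $\bxi\in K$ be random vectors with any joint distribution. Suppose that the law of $\widetilde\bg$ has relative entropy at most $\kappa$ with respect to the standard Gaussian, that $\bxi$ takes finitely many values, and that $\cZ_i(\E\bxi)\leq2$ for all $i$. Then
\[
\E\ip{\widetilde\bg}{T(\bxi)}\leq7\sqrt{m(\nu+\kappa)}.
\]
\end{lemma}

\begin{proof}
We may assume that $\bar\bx=\E\bxi$ lies in $\inte K$. Otherwise, replace $\bxi$ by $(1-\theta)\bxi+\theta\bx_1$, where $\bx_1\in\inte K$ has all $\cZ_i(\bx_1)\leq2$, and let $\theta\to0$ at the end.

Fix $\eta>0$ and take $\bs,\cC$ from Lemma~\ref{lem:measure}. Set
\[
\bmu=\E[\bg\mid\bg\in\cC],\qquad \Omega(\bx)=\ip{\bs}{\bx}-\eta\ip{\bmu}{\cZ(\bx)}.
\]
Let $\cX$ be the range of $\bxi$. For a map $V:\cX\to\R^m$, define
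\begin{align*}
W(V)&=(2\pi)^{-m/2}\int\max_{\bx\in\cX}\exp\Big(-\tfrac12\|\by-V(\bx)\|^2-\Omega(\bx)\Big)\,d\by\\
&=\E\exp\Big(\max_{\bx\in\cX}\big\{\ip{\bg}{V(\bx)}-\tfrac12\|V(\bx)\|^2-\Omega(\bx)\big\}\Big).
\end{align*}

\emph{Step 1: the linear map.} Let $\Lambda(\bh-\bmu)$ equal $\|\bh\|^2/2$ for $\bh\in\cC$ and $+\infty$ otherwise. Then $e^{-\Lambda}$ has barycenter zero and integral $(2\pi)^{m/2}\Pr(\bg\in\cC)$. For $\bh\in\cC$ and $\bx\in K$,
\[
\ip{\bh}{\by}-\tfrac12\|\bh\|^2
\leq\ip{\bh}{\by-\eta\cZ(\bx)}-\tfrac12\|\bh\|^2+\ip{\bs}{\bx}
\leq\tfrac12\|\by-\eta\cZ(\bx)\|^2+\ip{\bs}{\bx}.
\]
Subtract $\ip{\bmu}{\by}$, take the supremum over $\bh\in\cC$, and complete the square. This gives, for every $\bx\in K$,
\[
\Lambda^*(\by)\leq\tfrac12\|\by-\bmu-\eta\cZ(\bx)\|^2+\Omega(\bx)-\tfrac12\|\bmu\|^2.
\]
By \eqref{eq:santalo} and Lemma~\ref{lem:measure},
\begin{equation}\label{eq:W}
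\log W(\eta\cZ)\leq2\eta^2\|\cZ(\bar\bx)\|^2-\tfrac12\|\bmu\|^2.
\end{equation}

\emph{Step 2: truncation.} We show that replacing one coordinate $V_i$ by $\min\{V_i,\eta\}$ does not increase $W(V)$. Fix all coordinates of $\by$ except $y_i$. A superlevel set of the integrand is a finite union of intervals, with centers $V_i(\bx)$ and with radii that do not depend on those centers. It suffices to show that the length of this union does not increase.

Let $J$ be the union of the intervals with center at most $\eta$. If there are no other intervals, nothing changes. Otherwise, let the longest of the others have center $t_0>\eta$ and radius $r$. The old union contains $J\cup[t_0-r,t_0+r]$, and the new union equals $J\cup[\eta-r,\eta+r]$.

For $t\geq\eta$, the point $t-r$ is at least as close as $t+r$ to every center that is at most $\eta$. So $t+r\in J$ implies $t-r\in J$. The length of $J\cap[t-r,t+r]$ has derivative $\mathbf1_J(t+r)-\mathbf1_J(t-r)$ almost everywhere, and is therefore nonincreasing for $t\geq\eta$. Hence the new union is no longer than the old one.

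Truncating every coordinate and using the translation invariance of $W$ gives $W(\eta T)\leq W(\eta\cZ)$.

\emph{Step 3: change of measure.} The Donsker--Varadhan inequality states that $\E\Psi(\widetilde\bg)\leq\kappa+\log\E e^{\Psi(\bg)}$. Apply it to the maximum in the second formula for $W(\eta T)$, and bound that maximum below by its term $\bx=\bxi$. Since $\Omega$ is linear and $\|T\|^2\leq m$,
\[
\eta\,\E\ip{\widetilde\bg}{T(\bxi)}\leq\tfrac12\eta^2m+\Omega(\bar\bx)+\kappa+\log W(\eta T).
\]
By \eqref{eq:euler}, $\Omega(\bar\bx)\leq\nu+\frac12\|\bmu\|^2+\frac12\eta^2\|\cZ(\bar\bx)\|^2$. Combining this with Step 2, \eqref{eq:W} and $\|\cZ(\bar\bx)\|^2\leq4m$, we find
\[
\E\ip{\widetilde\bg}{T(\bxi)}\leq\frac{\nu+\kappa}{\eta}+\frac{21}{2}\,\eta m.
\]
Optimizing $\eta$ finishes the proof.
\end{proof}

Lemma~\ref{lem:means} already gives a uniform law of large numbers with the right dependence on $\nu$, though with a poor dependence on the accuracy. The deduction is in Appendix~\ref{app:crude}.

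\begin{lemma}\label{lem:crude}
Let $0<\alpha<1$ and $\ell\geq C\nu\alpha^{-5}$. If $\ba,\ba'_1,\ldots,\ba'_\ell$ are i.i.d.\ in $K^*$, then
\[
\E\sup_{\bx\in K}\Big|\frac1\ell\sum_{j=1}^\ell\min\{\ip{\ba'_j}{\bx},1\}-\E\min\{\ip{\ba}{\bx},1\}\Big|\leq\alpha.
\]
\end{lemma}

\subsection{Making the Means Bounded}

We now prove Proposition~\ref{prop:width}. By continuity and monotone convergence, it suffices to take the supremum over a finite set $\cX\subset K$. Let $\bxi=\bxi(\bg)\in\cX$ maximize $\ip{\bg}{T(\bx)}$. For $k\geq0$, put
\[
\tau_k=1+\frac1{k+1},\qquad \beta_k=\frac{\tau_k-\tau_{k+1}}2=\frac1{2(k+1)(k+2)}.
\]
Let $\ell_k\leq C\nu(k+1)^{10}$ be a sample size for which Lemma~\ref{lem:crude} holds with $\alpha=\beta_k/16$.

Start with the set of active indices $A_0=\{1,\ldots,m\}$. Round $k$ has two steps.
\begin{enumerate}
\item Let $U_k=\{i\in A_k:\cZ_i(\bxi)\leq\tau_{k+1}\}$. If $|U_k|>4^{-k}m$, let $R_k$ be a list of $\ell_k$ independent uniform elements of $U_k$, drawn with fresh randomness. Otherwise let $R_k$ be the empty list.
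\item Write $S_k=(R_0,\ldots,R_k)$ and $\bar\bx_k=\E[\bxi\mid S_k]\in K$. Set
\[
B_k=\{i\in A_k:\cZ_i(\bar\bx_k)\leq\tau_{k+1}+\beta_k\},\qquad A_{k+1}=A_k\setminus B_k.
\]
\end{enumerate}
The sets $B_k$ and $A_{k+1}$ are functions of $S_k$. Let $N_k=|\{i\in A_k:\cZ_i(\bxi)\leq\tau_k\}|$, so that $|U_k|\leq N_k$ and $N_{k+1}=|U_k\setminus B_k|$. We need three estimates.

\parheading{Few relevant indices survive.}
Suppose that $R_k$ is not empty. Every $i$ listed in $R_k$ has $\cZ_i(\bxi)\leq\tau_{k+1}$. Taking the conditional expectation given $S_k$ shows that also $\cZ_i(\bar\bx_k)\leq\tau_{k+1}$. Consider the nonnegative functions
\[
h_{\bx}(i)=\min\{\cZ_i(\bx),\tau_{k+1}+\beta_k\}-\min\{\cZ_i(\bx),\tau_{k+1}\},\qquad\bx\in K.
\]
For $\bx=\bar\bx_k$, this function vanishes on $R_k$ and equals $\beta_k$ on $U_k\setminus B_k$. Hence
\[
\frac{\beta_kN_{k+1}}{|U_k|}\leq\sup_{\bx\in K}\Big\{\frac1{|U_k|}\sum_{i\in U_k}h_{\bx}(i)-\frac1{\ell_k}\sum_{i\in R_k}h_{\bx}(i)\Big\}.
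\]
Condition on $\bg$ and the earlier lists, which fixes $U_k$. Both terms of $h_{\bx}$ have the form $\tau\min\{\cZ_i(\bx/\tau),1\}$ with $\tau\leq2$. By Lemma~\ref{lem:crude}, the supremum has conditional expectation at most $4\cdot\beta_k/16$.

If instead $R_k$ is empty, then $N_{k+1}\leq4^{-k}m$. Altogether $\E N_{k+1}\leq\frac14\E N_k+4^{-k}m$, and by induction
\begin{equation}\label{eq:N}
\E N_k\leq(4k+1)4^{-k}m.
\end{equation}

\parheading{The removed sets are small.}
For $i\in B_k$, the nonnegative variable $\cZ_i(\bxi)$ has conditional mean at most $\tau_k-\beta_k$. Markov's inequality gives $\Pr(\cZ_i(\bxi)\leq\tau_k\mid S_k)\geq\beta_k/\tau_k\geq\beta_k/2$. Summing over $B_k\subset A_k$, we get
\begin{equation}\label{eq:B}
\E|B_k|\leq\frac{2\,\E N_k}{\beta_k}\leq C(k+1)^34^{-k}m.
\end{equation}

\parheading{Little information is revealed.}
Let $Q_j$ be the law that gives mass $1/2$ to the empty list and spreads mass $1/2$ uniformly over $\{1,\ldots,m\}^{\ell_j}$. Given $\bg$ and the earlier lists, the law of $R_j$ has density at most $2\cdot4^{j\ell_j}$ with respect to $Q_j$.

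Let $\kappa_k$ be the relative entropy of the law of $\bg$ given $S_k$ with respect to the standard Gaussian. Its mean is the mutual information of $\bg$ and $S_k$. This is at most the mean relative entropy of the law of $S_k$ given $\bg$ with respect to any fixed law. Choosing that law to be $Q_0\otimes\cdots\otimes Q_k$ gives
\begin{equation}\label{eq:I}
\E\kappa_k\leq\sum_{j=0}^k\log(2\cdot4^{j\ell_j})\leq C\nu(k+1)^{12}.
\end{equation}

\medskip
Now apply Lemma~\ref{lem:means} conditionally on $S_k$, using only the coordinates in $B_k$. Their conditional means are at most $2$, and passing to a marginal does not increase relative entropy. By Cauchy--Schwarz, \eqref{eq:B} and \eqref{eq:I},
\[
\E\sum_{i\in B_k}g_iT_i(\bxi)\leq7\sqrt{\E|B_k|}\,\sqrt{\nu+\E\kappa_k}\leq C(k+1)^82^{-k}\sqrt{\nu m}.
\]
These bounds sum to at most $C\sqrt{\nu m}$. The sets $B_0,\ldots,B_{k-1},A_k$ partition the indices, and at most $N_k$ indices in $A_k$ have $T_i(\bxi)\neq0$. So the contribution of $A_k$ is at most $\E[\|\bg\|\sqrt{N_k}]\leq\sqrt{m\,\E N_k}$, which tends to zero by \eqref{eq:N}. This proves Proposition~\ref{prop:width}.\hfill$\square$

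\subsection{Concluding the Proof}

Let $\epsilon_1,\ldots,\epsilon_m$ be independent uniform signs. For a nonempty set $P\subset[0,1]^m$, subtracting a fixed element of $P$ shows that
\[
\E\sup_{\bv\in P}\Big|\sum_i\epsilon_iv_i\Big|\leq2\,\E\sup_{\bv\in P}\sum_i\epsilon_iv_i+\sqrt m.
\]
By symmetrization, \eqref{eq:main} therefore follows if every fixed sample satisfies
\begin{equation}\label{eq:rad}
\E\sup_{\bx\in K}\sum_i\epsilon_i\,d(\cZ_i(\bx),b_i)\leq C\sqrt{\nu m}.
\end{equation}
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, so Proposition~\ref{prop:width} also holds with signs. We bound the sums over $b_i>0$ and $b_i=0$ separately.

If $b_i>0$, divide $\ba_i$ by $b_i$ so that $b_i=1$. For $t\geq0$,
\[
d(t,1)=\Big|\frac{2t}{1+t}-1\Big|,\qquad
\frac{t}{1+t}=\int_0^\infty\min\{t/\lambda,1\}\,\frac{2\lambda}{(1+\lambda)^3}\,d\lambda.
\]
The weight in the integral is a probability density, and $\bx/\lambda\in K$. Thus the vectors with entries $\cZ_i(\bx)/(1+\cZ_i(\bx))$ lie in the closed convex hull of the set in Proposition~\ref{prop:width}, and obey the same bound. The contraction principle costs a further factor of $2$.

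If $b_i=0$, then $d(t,0)=\lim_{\lambda\to0}\min\{t/\lambda,1\}$, so the corresponding vectors lie in the closure of that set. This proves \eqref{eq:rad} and hence \eqref{eq:main}.

Changing one sample changes the supremum in \eqref{eq:main} by at most $1/m$. The bounded differences inequality gives the tail bound.\hfill$\blacksquare$

\begin{remark}
\citet{RSK}, following \citet{BEZ} and \citet{GKK}, change coordinates so that the trace is nearly constant on the feasible set. Our argument grew from that step. For the PSD cone, $\ip{-\nabla F(\bar\bX)}{\bX}=\tr(\bar\bX^{-1}\bX)$, so we whiten by the conditional mean of the unknown matrix. The trace then has mean $n$ whatever the sensing vectors are.
\end{remark}

\begin{remark}
Several ingredients have antecedents. The Jensen step in Lemma~\ref{lem:measure} extends the fact that a determinant is affine in each rank-one update, which underlies \citet{MSS}. Without $\Omega$, the quantity $W$ is the Wills functional, up to normalization \citep{Vit}. Step 2 is an elementary weighted case of the contraction theorem of \citet{Mou}. Chaining with mutual information appears in \citet{AAV}.
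\end{remark}

\section{Lower Bounds}\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} use one construction. Let $k=\min\{n,\max\{2,\lceil m/n\rceil\}\}$, and choose $\lfloor n/k\rfloor$ disjoint blocks of $k$ coordinates. Call a pair $\{j,l\}$ within a block an \emph{edge}. There are $N\geq nk/8$ edges. For each edge, let $\bz=(\be_j+\be_l)/\sqrt2$ with probability $p=\min\{1/N,1/(2m)\}$, and put the remaining mass on $\be_1$. Each edge is absent from the sample with probability $(1-p)^m\geq1/2$.

A symmetric $k\times k$ matrix $\bS$ with zero diagonal and independent uniform signs above it has $\E\|\bS\|\leq C_0\sqrt k$ \citep[Section~4.4]{Ver}. By Jensen's inequality, this remains true when a fixed symmetric set of entries is replaced by zeros. Set $\gamma=1/(2C_0\sqrt k+2)$. Considering the cases $m\leq n^2$ and $m>n^2$ shows that
\begin{equation}\label{eq:count}
Np\gamma\geq\frac{c}{\sqrt k}\min\Big\{1,\frac{nk}{m}\Big\}\geq c\rho(n,m).
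\end{equation}

\subsection{No Estimator Improves on an Arbitrary Feasible Point}

Let $\cG$ be the set of sign matrices as above with $\|\bS\|\leq1/\gamma$. Draw each diagonal block of an $n\times n$ matrix $\bS$ independently and uniformly from $\cG$, and set its other entries to zero. Then $\bX_0=\bI+\gamma\bS$ is PSD. Its measurement at the edge $\{j,l\}$ is $1+\gamma S_{jl}$, and its measurement at $\be_1$ is $1$.

Fix an edge. By Markov's inequality, at least half of all sign matrices have norm at most $2C_0\sqrt k$. Flipping the sign of the edge changes the norm by at most $2$. So with probability at least $1/2$, both signs of this edge are compatible with $\cG$ and the other signs. The two signs are then conditionally equally likely.

If the edge is also absent from the sample, the data do not depend on its sign. Since $d(1+\gamma,1-\gamma)=\gamma$, any prediction at this edge has conditional expected error at least $\gamma/2$. Summing over edges, the error averaged over $\bX_0$ is at least $Np\gamma/8$. With \eqref{eq:count}, this proves part (a).\hfill$\square$

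\medskip
Without the PSD constraint, the same argument applies with $k=n$, $\gamma=1$ and unrestricted signs. The measurements are still nonnegative, but every estimator has error at least $c$ for all $m\leq n^2$. The saving from $n^2$ to $n$ is therefore due to the constraint.

\subsection{Low Rank Alone Does Not Shrink the Feasible Set}

Carry out the construction in dimension $n-1$, call the resulting unit vector $\bw$, and set $\bz=(1,\bw)$ and $\bX_0=1\oplus\mathbf0$. All measurements equal $1$.

Given the sample, choose a block-diagonal $\bS$ with $\|\bS\|\leq1/\gamma$ that has entries $\pm1$ on the unsampled edges and zeros elsewhere. This is possible in each block by the bound on the expected norm. The matrix $0\oplus(\bI+\gamma\bS)$ is feasible and has error at least $\gamma/3$ on every unsampled edge. Hence $\E\sup_{\cF}L\geq Np\gamma/6\geq c\rho(n-1,m)$. Since $\rho(n-1,m)\geq\rho(n,m)/2$ for $n\geq3$, part (b) follows.\hfill$\square$

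\section{Conclusion}

A conic constraint regularizes by itself, for every target and every distribution of positive measurements. The number of samples needed to make all feasible points good predictors is bounded by a multiple of the barrier parameter. For PSD matrices the resulting learning curve is minimax optimal. Low rank and a well-spread ensemble serve to turn good prediction into exact recovery.

We have proved sharpness only for the PSD cone, and do not claim that $\nu$ is the best parameter for each individual cone. We also leave open whether the bound simultaneous over all targets in Theorem~\ref{thm:pairs} holds at rate $\sqrt{\nu/m}$ for every cone.

\appendix

\section{Proof of Lemma~\ref{lem:crude}}\label{app:crude}

A class of functions \emph{$\beta$-shatters} $k$ points if there are levels $c_1,\ldots,c_k$ such that, for every $\sigma\in\{\pm1\}^k$, some function in the class has values $v_i$ at these points with $\sigma_i(v_i-c_i)\geq\beta$ for all $i$. Let $\mathrm{fat}(\beta)$ be the largest such $k$. By \citet[Theorem~1]{MV}, a class bounded by $1$ has, in $L_2$ of any probability measure and for $0<\beta<1$, a $\beta$-net of size at most $(2/\beta)^{C\,\mathrm{fat}(c\beta)}$.

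Suppose that the functions $\ba\mapsto\min\{\ip{\ba}{\bx},1\}$ $\beta$-shatter $k$ points of $K^*$, with levels $\bc$ and witnesses $\bx_\sigma\in K$. Let $\cZ$ be the sensing map of these points. Then $c_i+\beta\leq1$, and so $\sigma_i(\cZ_i(\bx_\sigma)-c_i)\geq\beta$ for all $i$ and $\sigma$.

As in \citet{MS}, convexity lets us make these inequalities exact. If some $\bc+\beta\sigma'$ were outside the convex hull of the $\cZ(\bx_\sigma)$, there would be a $\bw$ with $\ip{\bw}{\cZ(\bx_\sigma)-\bc-\beta\sigma'}<0$ for all $\sigma$. This fails when $\sigma$ agrees with the signs of $\bw$. We may therefore choose the witnesses so that $\cZ(\bx_\sigma)=\bc+\beta\sigma$, a vector with entries at most $1$.

Lemma~\ref{lem:means} with $\widetilde\bg=\bg$ and $\bxi=\bx_{\sign\bg}$ now gives $\sqrt{2/\pi}\,\beta k\leq7\sqrt{k\nu}$. Thus $\mathrm{fat}(\beta)\leq77\nu/\beta^2$. By symmetrization and the maximal inequality on a $\beta$-net in the empirical $L_2$ norm, the expectation in Lemma~\ref{lem:crude} is at most
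\[
2\beta+C\sqrt{\frac{\nu\log(2/\beta)}{\beta^2\ell}}.
\]
Taking $\beta=\alpha/4$ proves the lemma.\hfill$\square$

\section{Proof of Corollary~\ref{cor:curve}}\label{app:curve}

Since $L\leq1$ and $\widehat L=0$ on $\cF$, only the third bound needs proof. Split the sample into parts of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. Let $V$ be the span of the first $m_1$ sensing vectors, and let $p=\Pr(\ba\notin V\mid V)$. Among $m_1+1$ vectors in $\R^D$, at most $D$ lie outside the span of the others. By exchangeability, $\E p\leq D/(m_1+1)$.

Every feasible point predicts exactly on $V$, so we may suppose that $p>0$. Given $V$, the number $M$ of sensing vectors in the second part that lie outside $V$ is binomial with parameters $m_2$ and $p$. Given $V$ and $M$, these vectors are i.i.d.\ with the law of $\ba$ conditioned on $\ba\notin V$. Theorem~\ref{thm:main} for that law gives
\[
\E\Big[\sup_{\bx\in\cF}L(\bx)\Bigm|V,M\Big]\leq Cp\sqrt{\frac{\nu}{M+1}},
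\]
the case $M=0$ being trivial. Now $\E[(M+1)^{-1}\mid V]\leq1/(p(m_2+1))$. Two applications of Jensen's inequality yield
\[
\E\sup_{\bx\in\cF}L(\bx)\leq C\sqrt{\frac{\nu\,\E p}{m_2+1}}\leq\frac{C\sqrt{\nu D}}{m},
\]
as required.\hfill$\square$

\section{Proof of Theorem~\ref{thm:pairs}}\label{app:pairs}

We express the relative distance through an average of simple classifiers. This combines randomized rounding in the style of \citet{GW} with the convex hull principle behind margin bounds \citep{SFBL}.

Write $\phi(\bz)=\sum_j|\ip{\bu_j}{\bz}|^q$ and $\psi(\bz)=\sum_j|\ip{\bv_j}{\bz}|^q$. Put $\bu=\sum_j\zeta_j\bu_j$ and $\bv=\sum_j\zeta'_j\bv_j$, where the coefficients are independent standard Gaussian variables if $q=2$, and independent standard Cauchy variables if $q=1$. Define
\[
\omega_{\phi,\psi}(\bz)=\E\sign\big(|\ip{\bu}{\bz}|-|\ip{\bv}{\bz}|\big)
=\E\sign\big(\ip{\bu-\bv}{\bz}\ip{\bu+\bv}{\bz}\big),
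\]
with $\sign0=0$. Let $s=\phi(\bz)$ and $t=\psi(\bz)$. The pair $(\ip{\bu}{\bz},\ip{\bv}{\bz})$ has the law of $(s^{1/q}\zeta_1,t^{1/q}\zeta'_1)$.

For $q=2$ and $s+t>0$, this gives $\omega=\frac4\pi\arctan\sqrt{s/t}-1$, and hence
\[
\frac{s-t}{s+t}=\sin\frac{\pi\omega}2.
\]
For $q=1$, put $\lambda=s/t$. The density of $|\zeta'_1/\zeta_1|$ at $\lambda$ is $4\log\lambda/(\pi^2(\lambda^2-1))$. Since $\log\lambda/(\lambda-1)\geq2/(\lambda+1)$,
\[
\frac{d\omega}{d\lambda}=\frac{8\log\lambda}{\pi^2(\lambda^2-1)}
\geq\frac8{\pi^2}\,\frac{d}{d\lambda}\Big(\frac{\lambda-1}{\lambda+1}\Big).
\]
In both cases $d(s,t)$ is a fixed $2$-Lipschitz function of $\omega\in[-1,1]$ that vanishes at zero. This includes $s=t=0$, where $\omega=0$.

The sets $\{\bz:\ip{\bw}{\bz}\ip{\bw'}{\bz}>0\}$ are a fixed Boolean combination of four halfspaces, so they form a class of VC dimension at most $Cn$. Its Rademacher average on any $m$ points, normalized by $m$, is at most $C\sqrt{n/m}$. Each $\omega_{\phi,\psi}$ is an average of differences of two indicators from this class. The class of all $\omega_{\phi,\psi}$ therefore obeys the same bound, up to a factor of $2$. Contraction, symmetrization and the bounded differences inequality complete the proof.\hfill$\square$

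\end{document}
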